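# How Large Can the Subsample Be? A Zero–One Law for the Topological Periodicity Test under Regular Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Topological Periodicity Test (TopPT) of Park, An, Kim and Kim calibrates a persistence diagram with subsamples of size $b$ drawn from $n$ delay vectors. Its guarantees require independent sampling times and $b=o(n/\log n)$, yet recordings are usually equispaced and the test has been run with $b=0.99n$. We determine how far these requirements can be relaxed for noiseless signals with a smoothly embedded delay trajectory.

First, for equispaced times and nondecreasing $b_n\to\infty$ with $\limsup b_n/n<1$, we prove a zero–one law. If $\sum b_n/(n^2\log b_n)$ converges, then at almost every sampling rate TopPT eventually detects a periodic signal. If the series diverges, then at almost every rate it misses on a set of sample sizes of upper density one. The boundary is near $b=n/\log\log n$. The same law governs the confidence bound, also for quasi-periodic signals.

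Second, for a uniformly random sampling step we find the exact asymptotic probability of a miss. It is $(3\log5/\pi^2)\log(1/(1-\kappa))/\log n$ when $b\sim\kappa n$ with $0<\kappa<1$.

Finally, for independent times the threshold is far higher: the critical number of omitted points is $n^{1/2+o(1)}$.

## 1 Introduction

A periodic signal traces a loop in delay space, and persistent homology can measure this loop [15]. Park, An, Kim and Kim [13] turned this observation into a hypothesis test, TopPT. It compares the persistence diagram of $n$ delay vectors with a confidence radius computed from subsamples of size $b$. For i.i.d. sampling times and $b\to\infty$ with $b=o(n/\log n)$, they bound both error probabilities by $\alpha+o(1)$. The restriction on $b$ comes from Fasy et al. [10] and remains in recent uses of the method [14].

Applications meet neither condition. The respiratory study in [13] uses recordings resampled at 25 Hz, at most 300 delay vectors, and $b=0.99n$. Its authors note that this choice of $b$ lies outside their theory.

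A small example shows what can go wrong. Take 300 consecutive delay vectors, at 25 Hz, of a noiseless signal with period 3 seconds. Each vector occurs four times, so deleting three vectors never changes the point cloud. The radius is therefore zero at every level $\alpha$, and TopPT misses the period. One might expect this to be confined to rational sampling ratios. We show that for large subsamples it recurs at almost every ratio.

**Our contributions**

Throughout, the delay vectors are exact and their support is a $C^2$ embedded circle or torus.

First, we characterize the subsample sizes that work under regular sampling. Among nondecreasing sequences $b_n\to\infty$ with $\limsup b_n/n<1$, the confidence bound eventually holds at almost every rate if and only if $\sum b_n/(n^2\log b_n)<\infty$ (Theorem 5.2). Beyond this boundary, no constant multiple of the radius is enough.

Second, for periodic signals we compute the failure probability at a uniformly random sampling step, assuming that $b$ and $n-b$ both diverge (Theorem 6.1). It tends to zero exactly when $n-b=n^{1-o(1)}$. In that case its leading term depends on neither the signal nor $\alpha$.

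Third, we locate the cause of the failure for periodic signals. With i.i.d. times, omitting $n^{1/2+\delta}$ points suffices, while omitting $n^{1/2-\delta}$ does not (Theorem 6.2). Thus one can pass to regular sampling at almost every rate, or to a fixed fraction $b/n$, but not to both. A radius read from the zero-dimensional diagram eventually works at every irrational ratio (Proposition 6.3).

The closest results are those of [10, 13]. Subsampling theory for time series typically assumes weak dependence [7], which a rotation lacks. Kronecker's theorem and the three-gap theorem have been used to describe sliding-window diagrams [11, 18], and gap statistics have been averaged over the rotation number by means of Farey fractions [16]. We use these classical tools to analyze the confidence radius.

## 2 Preliminaries

In this section, we recall the embedding and the test, and state the number-theoretic results that we use. We write $\|\cdot\|$ for the Euclidean norm and $\langle u\rangle$ for the sup-norm distance from $u$ to the integer lattice.

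### 2.1 Time-delay Embedding

The sliding window embedding is $SW_{m,\tau}f(t)=(f(t),f(t+\tau),\dots,f(t+m\tau))$. We consider signals $f(t)=F(t\omega)$, where $F$ is a function on $(\mathbb R/\mathbb Z)^d$ and $\omega\in\mathbb R^d$. Then $SW_{m,\tau}f(t)=\gamma(t\omega)$, where
$$\gamma(u)=\big(F(u),F(u+\tau\omega),\dots,F(u+m\tau\omega)\big).$$
Let $M$ be the image of $\gamma$. A signal of period $\Xi$ corresponds to $d=1$ and $\omega=1/\Xi$. Larger $d$ gives quasi-periodic signals.

### 2.2 The Subsampling Radius and TopPT

Let $\mathcal P_i(A)$ be the degree-$i$ Čech diagram of $A$ over a field, that is, the diagram of the open offsets $A^r$. The bottleneck distance $d_B(\mathcal P(A),\mathcal P(A'))$ is the maximum over degrees. By stability it is at most the Hausdorff distance $d_H(A,A')$ [10, (5)].

Let $X=(x_0,\dots,x_{n-1})$ be points of $M$, and let $I$ be a uniformly random set of $b<n$ indices. We call the indices in $I$ *retained* and the others *deleted*. For fixed $\alpha\in(0,1)$, put
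$$H=d_H(X,X_I),\qquad c_\alpha=2\inf\{t\ge0:P_I(H>t)\le\alpha\}.$$
This is the radius of [10, 13]. Note that $P_I(H>t)\le\alpha$ implies $c_\alpha\le2t$, and $P_I(H\ge t)>\alpha$ implies $c_\alpha\ge2t$.

**Definition 2.1.** A radius $c$ *covers* if $d_B(\mathcal P(X),\mathcal P(M))\le c$. It *detects* if $\mathcal P_1(X)$ has a point with birth at most $c$ and persistence greater than $2c$.

TopPT declares periodicity when $c_\alpha$ detects [13, Definition 6.1]. If the signal is periodic and $c_\alpha$ does not detect, we say that TopPT *misses*.

### 2.3 Diophantine Approximation

The *phases* of $\theta\in\mathbb R^d$ are the points $j\theta \bmod \mathbb Z^d$ with $0\le j<n$.

**(D1) Transference** [5, Chapter V, Theorem XVII]. If $n\ge5$ and the phases are not $s$-dense, then some nonzero $\ell\in\mathbb Z^d$ has $\|\ell\|_\infty\le C_d/s$ and $\langle\ell\cdot\theta\rangle\le C_d/n$.

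**(D2) Khinchin–Groshev** [3]. If $\psi>0$ is nonincreasing and $\sum q^{d-1}\psi(q)=\infty$, then almost every $\theta$ has $\langle\ell\cdot\theta\rangle<\psi(\|\ell\|_\infty)$ for infinitely many $\ell\in\mathbb Z^d$.

**(D3) Jarník–Besicovitch** [9, Chapter 10]. For $\nu>1$, the reals with $\langle q\theta\rangle<q^{-\nu}$ for infinitely many $q$ form a set of Hausdorff dimension $2/(1+\nu)$.

**(D4) Three gaps** [17]. Let $\theta\in(0,1)$ be irrational. Let $p/q$ and $p'/q'$ be its two neighbours among the Farey fractions of order $n-1$, labelled so that $\eta:=|q\theta-p|<\eta':=|q'\theta-p'|$. Then
$$q,q'<n\le q+q',\qquad q\eta'+q'\eta=1.$$
In particular, $\eta<1/n$ and $\eta'\le1/q$. Orient the circle by the sign of $q\theta-p$. Each residue class of indices modulo $q$ forms a *cluster* of $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ consecutive phases at spacing $\eta$. The clusters start at the indices $0\le i<q$ and end at the indices $n-q\le i<n$. The gap after an end index $i$ has length $\eta+\eta'$ if $i<q'$, and $\eta'$ otherwise.

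**(D5) Farey equidistribution** [2, Theorem 1.3]. A fixed interval $\Lambda\subset[0,1]$ contains $(3/\pi^2+o(1))|\Lambda|n^2$ Farey intervals of order $n-1$. Their pairs of denominators, divided by $n$, equidistribute in the triangle $\{(u,u'):u,u'\le1<u+u'\}$.

## 3 Assumptions and Statistical Models

The following assumption is in force throughout.

**Assumption 3.1 (Embedded support).** The map $\gamma$ is a $C^2$ embedding of $(\mathbb R/\mathbb Z)^d$.

For $d=1$, this holds under the hypotheses of [13, Theorem 4.3], whose proof shows that $\gamma$ is injective with nonvanishing derivative. By compactness,
$$v_0\langle u-u'\rangle\le\|\gamma(u)-\gamma(u')\|\le v\langle u-u'\rangle$$
for some $0<v_0\le v$. When $d=1$ we take $v=\max\|\gamma'\|$. The support has reach $a>0$, so $\mathcal P_d(M)$ contains a point $(0,D)$ with $D\ge a$.

We compare two ways of choosing the sampling times.

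**Definition 3.2 (Regular sampling).** The times are $t_j=j\Delta$, so that $x_j=\gamma(j\theta)$ with $\theta=\Delta\omega$. The step $\Delta$ stays fixed as the record grows.

**Definition 3.3 (Independent sampling).** Here $d=1$ and $x_j=SW_{m,\tau}f(t_j)$. The times are i.i.d. on a compact interval of length at least $\Xi$, with a continuous positive density.

The second model contains the periodic case of [13]. In the first model the data are deterministic once $\theta$ is fixed, so an error bound $\alpha+o(1)$ means that no error occurs for large $n$.

## 4 Topology of Sampling Gaps

In this section, we reduce coverage and detection to a comparison with
$$h:=d_H(X,M).$$

**Lemma 4.1.** For each $\varepsilon\in(0,1/2)$ there is $r_0>0$ such that every finite $X\subset M$ with $h\le r_0$ has the following properties.

(a) $h/2\le d_B(\mathcal P(X),\mathcal P(M))\le h$.

(b) If $d=1$ and $h\le c\le r_0$, then $c$ covers and detects.

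(c) If $d=1$ and $c<(1-\varepsilon)h$, then $c$ neither covers nor detects.

Part (b) follows the argument of [13, Theorem 6.2]. Parts (a) and (c) are versions of familiar facts about top-degree homology and coverage [4] and about nerves of circular arcs [1]. All proofs are in the appendices.

## 5 Zero–One Law for the Subsampling Confidence Bound

We now consider regular sampling. Put
$$\rho_n=(\log b_n/b_n)^{1/d}.$$
The obstruction is that the radius never exceeds order $\rho_n$, however large the holes in the sample are.

**Proposition 5.1.** Let $b_n\to\infty$. The following hold for all large $n$, uniformly in $\theta$.

(a) $c_\alpha\le16v\rho_n$.

(b) Suppose that $\limsup b_n/n<1$. There is a constant $c_1>0$ such that $h\le c_1\rho_n$ implies $c_\alpha\ge c_1\rho_n$.

Validity thus depends on how often the phases leave a hole much larger than $\rho_n$.

**Theorem 5.2 (Zero–one law).** Let $d\ge1$, and let $b_n\to\infty$ be nondecreasing with $\limsup b_n/n<1$. Summing over all large $n$, put
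$$S=\sum_n\frac{b_n}{n^2\log b_n}.$$
There is a set $\Theta\subset\mathbb R^d$ of full measure, depending only on $d$ and $(b_n)$, such that the following hold for all $\theta\in\Theta$, all $\gamma$ satisfying Assumption 3.1, and all $\alpha\in(0,1)$.

(a) If $S<\infty$, then $c_\alpha\to0$ and $d_B(\mathcal P(X),\mathcal P(M))/c_\alpha\to0$. For $d=1$, TopPT detects for all large $n$.

(b) If $S=\infty$, then for every $K\ge1$ there is a set of sample sizes of upper density one on which
$$d_B(\mathcal P(X),\mathcal P(M))>Kc_\alpha.$$
For $d=1$, TopPT misses at these sample sizes.

Case (a) includes every nondecreasing sequence allowed in [13]. Case (b) includes every fixed fraction $b_n=\lfloor\kappa n\rfloor$ with $0<\kappa<1$. The sequence $b_n=\lfloor n/(\log\log n)^\nu\rfloor$, with $\nu>0$, falls under (a) exactly when $\nu>1$. Since $\Theta$ does not depend on $\gamma$, the parameters $m,\tau$ may depend on the period and the step.

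Smaller subsamples shrink the exceptional set but never remove it.

**Corollary 5.3.** Let $d=1$, and let $\mathcal E$ be the set of $\theta$ at which TopPT misses for infinitely many $n$. For every nondecreasing $b_n\to\infty$, the set $\mathcal E$ contains a dense $G_\delta$. If $b_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$, then
$$\dim_H\mathcal E=\frac{2\beta}{1+\beta}.$$

## 6 Error Probability of TopPT

In this section $d=1$, and $\gamma$ and $\alpha$ are fixed.

### 6.1 Regular sampling

We next measure the set of sampling steps that fail at a given sample size. For integers $j\ge1$, define
$$\Pi(j)=\frac{12}{\pi^2}\int_{(4j-2)/(j+1)}^{(4j-1)/(j+1)}\frac{\log(1+y)}{y}\,dy.$$
Numerically, $\Pi(1)\approx0.395$, $\Pi(2)\approx0.216$ and $\Pi(3)\approx0.149$.

**Theorem 6.1 (Exact failure probability).** Under regular sampling, let $\theta$ be uniform on a fixed interval $\Lambda\subset[0,1]$ of positive length. Suppose that $b\to\infty$ and $n-b\to\infty$. Let $P_n$ be either the probability that $c_\alpha$ does not cover or the probability that TopPT misses.

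(a) If $n-b=n^{1-o(1)}$, then
$$P_n\sim\frac{3\log5}{\pi^2}\cdot\frac{\log\big(n/(n-b)\big)}{\log b}.$$

(b) Let $n-b=n^{\beta+o(1)}$ with $0\le\beta<1$, and put $j=\lfloor1/(1-\beta)\rfloor$. Then $\liminf P_n\ge\Pi(j)$. If $1/(1-\beta)\notin\{2,3,\dots\}$, then $P_n\to\Pi(j)$.

In particular, $P_n\to0$ if and only if $n-b=n^{1-o(1)}$.

The interval $\Lambda$ may lie arbitrarily close to zero, so oversampling by a fixed factor does not change these asymptotics. For $b\sim0.99n$, the leading term is about $2.25/\log n$.

### 6.2 Independent sampling

With independent times, much larger subsamples are admissible.

**Theorem 6.2 (Square-root threshold).** Under independent sampling, let $b\to\infty$ and fix $\delta\in(0,1/2)$.

(a) If $n-b\ge n^{1/2+\delta}$, then almost surely $c_\alpha$ covers for all large $n$. Moreover, TopPT detects with probability tending to one.

(b) If $n-b\le n^{1/2-\delta}$, then with probability tending to one $c_\alpha$ neither covers nor detects.

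### 6.3 A radius for every irrational ratio

Regularly sampled data do contain the information that subsampling overlooks. Let $\hat h$ be the largest finite death time in $\mathcal P_0(X)$, which is half the longest edge of a minimum spanning tree.

**Proposition 6.3.** Under regular sampling with any irrational $\theta$, the radius $3\hat h$ covers and detects for all large $n$, and satisfies $h\le3\hat h\le3h$. For $\theta$ uniform on $\Lambda$, it fails to cover or to detect with probability $O(1/n)$.

If $M$ is instead a compact $C^2$ embedded arc, as under the null hypothesis of [13], then $3\hat h$ does not detect once $h$ is small enough.

## 7 Concluding Remarks

We have located the limits of the subsampling calibration of TopPT. With independent times, the critical subsample size is $n-n^{1/2+o(1)}$. With regular times, the boundary for almost every rate drops to about $n/\log\log n$. A regular sample can form tight clusters separated by wide gaps, and a large subsample then measures only the spacing inside the clusters.

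These results are consistent with the theorems of [13], whose hypotheses exclude the failing regimes. The failures are missed periods and loss of coverage, and we make no claim of excess false detections. Our statements are asymptotic and concern exact delay vectors, Čech diagrams and the exact subsampling quantile. Measurement noise can blur the clusters, and its effect on the boundary remains open.

## A Proofs for Section 4

**Claim A.1.** If $M$ is a $C^2$ embedded circle or compact arc, then every sufficiently small open ball meets $M$ in an arc or not at all.

*Proof.* Suppose that the ball has centre $y$ and radius $r$, and contains $\gamma(u_0)$. Its preimage lies within $2r/v_0$ of $u_0$. On that interval $\|\gamma-y\|=O(r)$, so for small $r$,
$$\big(\|\gamma-y\|^2\big)''=2\|\gamma'\|^2+2(\gamma-y)\cdot\gamma''>0.$$
The preimage is a sublevel set of a convex function, hence an interval. ∎

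*Proof of Lemma 4.1.* Take $r_0<a/4$, and choose $z\in M$ at distance $h$ from $X$.

(a) The upper bound is stability. For the lower bound, put $r=h/2$. The nearest-point projection $M^r\to M$ is a homotopy equivalence that moves points by less than $r$. It therefore maps $X^r$ into $M\setminus\{z\}$, whose degree-$d$ homology vanishes. So $H_d(X^r)\to H_d(M^r)$ is zero.

Since $M^r\subset X^{r+h}$, no point of $\mathcal P_d(X)$ has birth below $h/2$ and death above $3h/2$. As $D>4h$, the point $(0,D)$ cannot be matched at cost less than $h/2$.

(b) Coverage follows from (a). By stability, $\mathcal P_1(X)$ has a point within $h$ of $(0,D)$. Its birth is at most $h\le c$, and its persistence is at least $D-2h>2c$.

(c) The point $z$ lies on the arc from some $x\in X$ to its cyclic successor $x'$. This arc has length at least $2h$ and parameter length at most $2h/v_0$. The ratio of chord to arc tends uniformly to one on short arcs, so $\|x-x'\|\ge2(1-\varepsilon)h$ if $r_0$ is small.

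List $X$ in cyclic order from $x'$ to $x$, and let $r\le(1-\varepsilon)h$. No open ball of radius $r$ contains both $x$ and $x'$. By Claim A.1, the Čech complex at radius $r$ is thus a union of full simplices on intervals of the list. In such a complex the first vertex belongs to only one maximal simplex, so deleting it does not change $H_1$. Induction gives $H_1=0$.

All births in $\mathcal P_1(X)$ are therefore at least $(1-\varepsilon)h>c$. Hence $c$ does not detect, and $(0,D)$ cannot be matched at cost less than $(1-\varepsilon)h$. ∎

## B Proofs for Section 5

Put $k=n-b$ and $\lambda=\log(n/k)$, so that $b/n\le\lambda\le b/k$. A given set of $r$ indices is entirely deleted with probability
$$w_r=\prod_{i=0}^{r-1}\frac{k-i}{n-i}.$$

**Claim B.1.** (a) We have $w_r\le e^{-\lambda r}$. If $r<k$, then $w_r\ge\exp\big(-\lambda rk/(k-r)\big)$.

(b) Given $K$ disjoint sets of at most $r$ indices each, the probability that none is entirely deleted is at most $1/(Kw_r)$.

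*Proof.* (a) We have $w_r=0$ for $r>k$. Otherwise each factor lies between $(k-r)/(n-r)$ and $k/n$. For $r<k$, concavity gives $\log(1+\frac b{k-r})\le\frac k{k-r}\log(1+\frac bk)$, which is the lower bound.

(b) Since $w_{s+t}\le w_sw_t$, the number of entirely deleted sets has variance at most its mean. The mean is at least $Kw_r$. Apply Chebyshev's inequality. ∎

*Proof of Proposition 5.1.* (a) Let $s=4\rho_n<1$. Divide the torus into at most $(2/s)^d$ cubes of side at most $s$. Some cube contains at least $N=(n/2)(s/2)^d$ of the phases with index below $n/2$. Subtracting the smallest of these indices gives at least $N$ integers $i\in[0,n/2)$ with $\langle i\theta\rangle\le s$.

For each index $j$, either all the numbers $j+i$ or all the numbers $j-i$ are valid indices. So every phase has at least $N$ phases within distance $s$, counted by index.

Choose one phase in each occupied cube. By Claim B.1(a), each chosen phase has a retained phase within distance $s$, except on an event of probability at most
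$$(2/s)^d\exp\big(-\tfrac b2(s/2)^d\big)\le\frac1{2\log b}.$$
Outside this event, $H\le2vs$. Hence $c_\alpha\le4vs$ for large $n$.

(b) Choose $\kappa<1$ with $b\le\kappa n$ for large $n$, and put $A=8/(1-\kappa)$. Divide the torus into $K=\lceil A/\rho_n\rceil^d\ge Ab/\log b$ equal cubes. Their side is at least $\rho_n/(2A)$. At least $K/2$ of them contain at most $r=\lfloor2n/K\rfloor$ phases.

For large $n$ we have $r\le k/2$, and so $w_r\ge e^{-2\lambda r}\ge b^{-1/2}$. By Claim B.1(b), with probability at least $1-2\sqrt b/K\to1$, some cube contains no retained phase. The image of its centre is at distance at least $v_0\rho_n/(4A)$ from $X_I$, and at most $h$ from $X$. Thus $H\ge v_0\rho_n/(4A)-h$, and $c_1=v_0/(8A)$ works. ∎

*Proof of Theorem 5.2.* We consider only $n\ge n_0$, where $b_{n_0}\ge3$, so that $\rho_n$ is nonincreasing. Then $S=\sum\rho_n^{-d}/n^2$. The parameter $\varepsilon$ ranges over $1/2,1/3,\dots$, and none of the null sets below involves $\gamma$ or $\alpha$.

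(a) For nonzero $\ell$, the set of $\theta\in[0,1]^d$ with $\langle\ell\cdot\theta\rangle\le t$ has measure at most $2t$. By (D1), the set of $\theta$ whose first $2^i$ phases are not $\varepsilon\rho_{2^{i+1}}$-dense therefore has measure
$$O\big(\varepsilon^{-d}\rho_{2^{i+1}}^{-d}\,2^{-i}\big).$$
These measures are summable in $i$, because
$$\rho_{2^{i+1}}^{-d}\,2^{-i}\le8\sum_{2^{i+1}\le n<2^{i+2}}\rho_n^{-d}/n^2.$$
By Borel–Cantelli and monotonicity, for almost every $\theta$ and every $\varepsilon$, the first $n$ phases are $\varepsilon\rho_n$-dense for all large $n$. Thus $h=o(\rho_n)$. Proposition 5.1 gives $c_1\rho_n\le c_\alpha\le16v\rho_n$, and Lemma 4.1 completes the proof.

(b) Define
$$N(q)=\min\{n\ge n_0:q\le\varepsilon/\rho_n\},\qquad\psi(q)=\frac{\varepsilon}{2N(q)}.$$
The function $\psi$ is nonincreasing, and
$$\sum_q\frac{q^{d-1}}{N(q)}=\sum_{n\ge n_0}\frac1{n(n+1)}\sum_{q\le\varepsilon/\rho_n}q^{d-1}=\infty,$$
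since the inner sum has order $\rho_n^{-d}$. By (D2), almost every $\theta$ has, for every $\varepsilon$, infinitely many $\ell$ with $\langle\ell\cdot\theta\rangle<\psi(\|\ell\|_\infty)$. By Kronecker's theorem, almost every $\theta$ also has a dense orbit, so that $h\to0$.

Take such $\theta$ and $\ell$, put $q=\|\ell\|_\infty$, and let $N(q)\le n\le N(q)/\varepsilon$. Then $\langle\ell\cdot\theta\rangle<1/(2n)$. The map $u\mapsto\ell\cdot u$ therefore sends all phases into an arc of length $1/2$. This map is onto $\mathbb R/\mathbb Z$ and is $dq$-Lipschitz, so some $u$ is at distance at least $1/(4dq)$ from every phase. Hence
$$h\ge\frac{v_0}{4dq}\ge\frac{v_0\rho_n}{4d\varepsilon}.$$

For small $\varepsilon$ and large $q$, Proposition 5.1(a) now gives $h>2Kc_\alpha$. Lemma 4.1(a) and (c) yield the stated failures throughout $[N(q),N(q)/\varepsilon]$. Since $N(q)\to\infty$, the failing sample sizes have upper density at least $1-\varepsilon$. Let $\varepsilon\to0$. ∎

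*Proof of Corollary 5.3.* Fix a small $\varepsilon$. The proof of Theorem 5.2(b) shows that $\mathcal E$ contains every irrational $\theta$ with $\langle q\theta\rangle<\psi(q)$ infinitely often. That step used neither $S=\infty$ nor the bound on $b_n/n$. Each set $\bigcup_{q\ge Q}\{\theta:\langle q\theta\rangle<\psi(q)\}$ is open and contains the rationals. Baire's theorem gives the first assertion.

Let $b_n=\lfloor n^\beta\rfloor$. Then $\psi(q)=q^{-1/\beta+o(1)}$, and (D3) gives the lower bound on the dimension.

Conversely, let $\theta\in\mathcal E$ be irrational. By Proposition 5.1 and Lemma 4.1(b), we have $h>c_1\rho_n$ for infinitely many $n$. For each such $n$, (D1) gives a positive integer $q=O(n^\beta)$ with $\langle q\theta\rangle=O(1/n)=O(q^{-1/\beta})$. Infinitely many distinct $q$ occur because $\theta$ is irrational. Now (D3) gives the upper bound. ∎

## C Proof of Theorem 6.1

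We use the notation of (D4) and put
$$J=\frac{\log b}{\lambda}.$$
This is the Erdős–Rényi scale [8] of the longest run of deleted phases.

We have $n/J\ge b/\log b\to\infty$. Also $J\ge1$ once $b,k\ge2$, since then $bk\ge n$. Finally, $J/k\to0$. Indeed, $k\lambda=k\log(1+b/k)$ increases with $k$, so $\limsup J/k\le1/k_0$ for every fixed $k_0$.

In case (a) of the theorem, $J\to\infty$. In case (b), $J\to1/(1-\beta)$.

Fix $\varepsilon\in(0,1/2)$, and let $U$ be a parameter arc on which $\|\gamma'\|\ge(1-\varepsilon/2)v$. Taylor's theorem and the lower Lipschitz bound give $s_0>0$ such that
$$\|\gamma(u)-\gamma(u')\|\ge(1-\varepsilon)v\min\{\langle u-u'\rangle,s_0\}\qquad(u\in U,\ u'\in\mathbb R/\mathbb Z).\tag{1}$$
Put
$$r_+=\lfloor(1+\varepsilon)J\rfloor,\qquad r_-=\max\{1,\lfloor(1-\varepsilon)J\rfloor\}.$$

**Lemma C.1 (Radius and clusters).** Fix $\delta>0$. For large $n$, the following hold for all irrational $\theta$ with $q\ge\varepsilon n/J$.

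(i) $(1-\varepsilon)v\eta'/2\le h\le v(\eta+\eta')/2$. If a gap of length $\eta+\eta'$ has its midpoint in $U$, then $h\ge(1-\varepsilon)v(\eta+\eta')/2$.

(ii) If $q\le n/(r_++1)$, then $c_\alpha\le2vr_+\eta$.

(iii) If $\eta'\le\big(4(1-\varepsilon)r_--1\big)\eta$, then $c_\alpha\ge h$.

(iv) If at least $\delta q$ clusters of size at most $r_-$ start in $U$, then $c_\alpha\ge h$. The same conclusion holds if $q\ge n/r_-$.

*Proof.* Uniformly in $\theta$, we have $q\to\infty$, and all gaps have length at most $2/q$. The starting phases $i\theta$, for $0\le i<q$, lie within $\eta$ of the equally spaced points $ip/q$. Hence at least $|U|q/2$ clusters start in $U$, and some gap between clusters lies in $U$.

(i) The upper bound is the Lipschitz bound. For the lower bounds, apply (1) at the midpoint of the gap.

(ii) Let $r=r_++1$, which is $o(n)$. The probability that some retained phase is followed in cyclic order by $r$ deleted phases is at most
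$$b\prod_{i=0}^{r-1}\frac{k-i}{n-1-i}=\frac{bn}{n-r}\,w_r\le2b^{-\varepsilon}\to0.$$
Outside this event, any $r$ consecutive phases include a retained one. Every cluster has at least $r$ phases, so every phase is within $r_+\eta$ of a retained phase in its own cluster. Thus $H\le vr_+\eta$.

For (iii) and (iv), we first check that $qw_{r_-}\to\infty$. If $r_-=1$, then $J<4$ and $qw_1\ge\varepsilon k/4$. Otherwise $r_-\le(1-\varepsilon)J=o(k)$, and Claim B.1(a) gives
$$qw_{r_-}\ge\frac{\varepsilon b}{\log b}\,b^{-(1-\varepsilon)(1+o(1))}\to\infty.$$

(iii) From each cluster starting in $U$, take the first $r_-$ phases, or the whole cluster if it is smaller. By Claim B.1(b), one of these sets is entirely deleted with probability tending to one. Its first phase is then at distance at least $\min\{r_-\eta,\eta'\}$ from every retained phase. By (1),
$$c_\alpha\ge2(1-\varepsilon)v\min\{r_-\eta,\eta'\}.$$
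Under the hypothesis of (iii), this is at least $v(\eta+\eta')/2\ge h$.

(iv) In the same way, one of the $\delta q$ small clusters is entirely deleted with probability tending to one. Hence $c_\alpha\ge2(1-\varepsilon)v\eta'\ge h$. If $q\ge n/r_-$, every cluster has size at most $r_-$, and we take $\delta=|U|/2$. ∎

For $0<x\le1$ and $s\ge1$, define the event
$$E(x,s)=\{\theta\in\Lambda:q\le xn,\ \eta'>s\eta\}.$$

**Lemma C.2 (Probability of clustering).** Let $\theta$ be uniform on $\Lambda$.

(i) $P(q\le xn)\le2x/|\Lambda|$.

(ii) Suppose that $J\to\infty$, $xJ\to A\in(0,\infty)$ and $s/J\to B\in(0,\infty)$. Then
$$J\,P(E(x,s))\to\frac{12}{\pi^2B}\log(1+AB).$$

(iii) For fixed $x$ and $s$,
$$P(E(x,s))\to\frac{12}{\pi^2}\int_{(s-1)x}^{sx}\frac{\log(1+y)}y\,dy.$$

*Proof.* (i) We have $\langle q\theta\rangle<1/n$. For each value of $q$, this inequality defines a subset of $[0,1]$ of measure $2/n$.

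(ii) Since $q\eta'+q'\eta=1$,
$$\eta'>s\eta\iff\eta<\frac1{q'+sq}.\tag{2}$$
Recall that $n-q\le q'<n$. So, up to rational points, $E(x,s)$ lies between the unions of the intervals
$$|q\theta-p|<\frac1{n+sq}\qquad\text{and}\qquad|q\theta-p|<\frac1{n+(s-1)q},$$
taken over reduced $p/q$ with $q\le xn$ and intersected with $\Lambda$. For the inner inclusion, note that each smaller interval stays inside the two Farey intervals adjacent to $p/q$. By (2), its irrational points have $p/q$ as the fraction with the smaller error. This also shows that the smaller intervals are disjoint.

Let $\varphi$ be Euler's function. By Möbius inversion, the number of reduced fractions in $\Lambda$ with denominator $q$ is $|\Lambda|\varphi(q)+O(\sqrt q)$. The error terms, including intervals cut by the ends of $\Lambda$, contribute $O(\sqrt{xn}/n)=o(1/J)$, because $xn\to\infty$. Since $\varphi(q)/q$ has mean value $6/\pi^2$, partial summation gives
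$$\sum_{q\le xn}\frac{2\varphi(q)}{q(n+sq)}\sim\frac{12}{\pi^2s}\log(1+sx).$$
Replacing $s$ by $s-1$ does not change the leading term.

(iii) By (2), an endpoint with denominator $q\le xn$ contributes length $1/(q(q'+sq))$ within its Farey interval. By (i), the denominators $q\le\delta n$ contribute $O(\delta)$ in total. On the remaining range, $n^2$ times this length is a bounded Riemann integrable function of $(q/n,q'/n)$.

Apply (D5) and let $\delta\to0$. The limiting density on the triangle is $2$, and each Farey interval has two endpoints. The limit is therefore
$$\frac{12}{\pi^2}\int_0^x\!\int_{1-u}^1\frac{du'\,du}{u(u'+su)}=\frac{12}{\pi^2}\int_0^x\frac{\log(1+su)-\log(1+(s-1)u)}u\,du.$$
Rescaling the two terms gives the stated integral. ∎

*Proof of Theorem 6.1.* Let $\mathcal F$ be either failure event, and let $G=\{q<\varepsilon n/J\}$. By Lemma C.2(i), $P(G)\le2\varepsilon/(J|\Lambda|)$.

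Outside $G$, both $h\le v/q$ and $c_\alpha\le16v\rho_n$ tend uniformly to zero. So by Lemma 4.1, the event $\mathcal F$ occurs if $c_\alpha<(1-\varepsilon)h$ and does not occur if $c_\alpha\ge h$. Lemma C.1 now gives, up to null sets,
$$E\Big(\frac1{r_++1},\frac{4r_+}{(1-\varepsilon)^2}\Big)\setminus G\ \subset\ \mathcal F\ \subset\ E\Big(\frac1{r_-},\,4(1-\varepsilon)r_--1\Big)\cup G.\tag{3}$$

(a) Apply Lemma C.2(ii) to both sides of (3). As $\varepsilon\to0$, both pairs $(A,B)$ tend to $(1,4)$. Hence $JP_n\to3\log5/\pi^2$.

(b) For small $\varepsilon$ and large $n$, we have $r_+=j$. If $1/(1-\beta)\notin\{2,3,\dots\}$, then also $r_-=j$. Fix $\delta\in(0,1)$ and an integer $N_0$. Besides $G$, discard the following two sets:

* the $\theta$ with $q+q'<(1+\delta)n$ or $n<(j+1)q<(1+\delta)n$;
* the $\theta$ for which the phases of some $N_0$ consecutive indices avoid the middle third of $U$.

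Each Farey interval contains length $O(\varepsilon^{-1}n^{-2})$ outside $G$. By (D5), the first set therefore adds probability $O(\delta/\varepsilon)+o(1)$. The probability of the second set tends to zero as $N_0\to\infty$, uniformly in $n$. This holds because irrational orbits are dense, and the phases of any $N_0$ consecutive indices are a translate of the first $N_0$.

Consider a remaining $\theta$. There are at least $\delta n$ indices $i$ with $n-q\le i<q'$. So for large $n$, some gap of length $\eta+\eta'$ has its midpoint in $U$. By Lemma C.1(i) and (ii), the event $\mathcal F$ occurs whenever
$$\theta\in E\Big(\frac1{j+1},\frac{4j}{(1-\varepsilon)^2}-1\Big).$$

Now suppose also that $r_-=j$. If $(j+1)q>n$, then $(j+1)q\ge(1+\delta)n$. The clusters whose starting index lies in $[\max\{0,n-jq\},q)$ have size at most $j$. There are at least $\delta q$ of them, and at least $\lfloor\delta q/N_0\rfloor$ start in $U$. Lemma C.1(iv), with $\delta/(2N_0)$ in place of $\delta$, excludes $\mathcal F$. Together with (3), this shows that $\mathcal F$ occurs only if
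$$\theta\in E\Big(\frac1{j+1},\,4(1-\varepsilon)j-1\Big).$$

Apply Lemma C.2(iii) to these two events. Let $n\to\infty$, then $\delta\to0$ and $N_0\to\infty$, and finally $\varepsilon\to0$. Both probabilities tend to $\Pi(j)$, which proves (b).

If $n-b$ is not $n^{1-o(1)}$, the argument for (b) applies along a subsequence, so $P_n\not\to0$. ∎

## D Proofs for Sections 6.2 and 6.3

*Proof of Theorem 6.2.* The law of $x_j$ has a piecewise continuous density with respect to arc length on $M$, with essential infimum $\mu>0$. Put $g_n=\log n/(2\mu n)$. Fix a small $\varepsilon>0$, and choose an arc $V$ on which the density is at most $(1+\varepsilon)\mu$. The two bounds on $h$ below are standard maximal-spacing estimates [6]; we include the arguments.

If $h>(1+\varepsilon/2)g_n$, then some arc of length $(2+\varepsilon)g_n$ is empty. A union bound over a grid of mesh at most $1/n$ bounds this probability by $O(n^{-\varepsilon/2})$. Apply Borel–Cantelli along $n=\lceil i^{4/\varepsilon}\rceil$, and use that $h$ is nonincreasing in $n$. Almost surely,
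$$h\le(1+\varepsilon)g_n\quad\text{for all large }n.\tag{4}$$

For fixed $y>0$, pack $V$ with order $n/\log n$ disjoint arcs of length $2yg_n+1/n$. Fix a set of indices, and let $Z$ count the arcs avoided by the corresponding points. Each arc has mass at most $(1+\varepsilon)(y\log n+\mu)/n$, and multinomial counts are negatively associated [12]. Hence
$$\mathbb EZ\ge n^{1-(1+\varepsilon)y-o(1)},\qquad\mathbb Ee^{-tZ}\le\exp\big(-(1-e^{-t})\mathbb EZ\big)\quad(t\ge0).\tag{5}$$
Use all the indices, take $y=1-\varepsilon$, and let $t\to\infty$. Since short chords and arcs are asymptotically equal,
$$P\big(h\ge(1-2\varepsilon)g_n\big)\to1.\tag{6}$$

(a) Condition on $I$, and apply (5) to the retained points with $y=1/2+\varepsilon$. Given these points, each of the $k$ deleted points independently falls in the central subarc of length $1/n$ of some avoided arc with probability at least $\mu Z/n$. If one does, then $H\ge(1-o(1))yg_n\ge(1+\varepsilon)g_n/2$. Therefore
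$$P\big(H<(1+\varepsilon)g_n/2\big)\le\mathbb Ee^{-k\mu Z/n}\le\exp\big(-k\,n^{-(1+\varepsilon)y-o(1)}\big).$$
Since $k\ge n^{1/2+\delta}$, this is summable when $\varepsilon$ is small.

If $c_\alpha<(1+\varepsilon)g_n$, then $P_I(H<(1+\varepsilon)g_n/2)\ge1-\alpha$. Markov's inequality, Borel–Cantelli and (4) thus show that almost surely $c_\alpha\ge h$ for all large $n$. This gives coverage.

Moreover, $H\le d_H(X_I,M)\to0$ in probability, because $b\to\infty$. So $c_\alpha\to0$ in probability, and Lemma 4.1(b) gives detection.

(b) Put $t=(1-3\varepsilon)g_n/2$. A ball of radius $t$ centred on $M$ has mass at least $2\mu t$. Since $b/n\to1$,
$$P(H>t)\le k(1-2\mu t)^b\le n^{-\delta+3\varepsilon/2+o(1)},$$
which tends to zero for small $\varepsilon$. By Markov's inequality and (6), with probability tending to one,
$$c_\alpha\le(1-3\varepsilon)g_n<(1-\varepsilon)h.$$
Lemma 4.1(c), which applies by (4), completes the proof. ∎

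*Proof of Proposition 6.3.* The closed balls of radius $h$ around $X$ cover the connected set $M$, so $\hat h\le h$.

Take $\varepsilon=1/3$ in (1). There is $q_0$, depending only on $\gamma$, such that for $q\ge q_0$ two different gaps between clusters lie in $U$ and $\eta'\le s_0$. The chord across each of these gaps has length at least $2v\eta'/3$. Increase $q_0$ so that Claim A.1 applies at radius $v\eta'/3$. No simplex of the Čech complex at that radius crosses either gap, so the complex is disconnected. Thus
$$h\le v\eta'\le3\hat h\le3h\le3v/q.$$
For $q_0$ large enough, Lemma 4.1(b) shows that $3\hat h$ covers and detects.

For irrational $\theta$, the inequality $\langle q\theta\rangle<1/n$ forces $q\to\infty$. For uniform $\theta$, Lemma C.2(i) gives $P(q<q_0)=O(1/n)$.

Finally, let $M$ be an arc. By Claim A.1, the Čech complexes of $X$ at all radii below some fixed $r_0>0$ are unions of full simplices on intervals. As in the proof of Lemma 4.1(c), they have $H_1=0$. Hence $3\hat h$ does not detect when $3h<r_0$. ∎
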